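# Minimizing Transfer Risk Globally: Hidden Convexity and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer risk scores a representation by fitting an optimal linear head in each training environment and testing it in the others. Minimizing it is a nonconvex bilevel problem. We study when its global minimum can be computed, for scalar regression and binary classification. The problem becomes convex once the feature extractor may be random. For squared loss and nonsingular second moments, a semidefinite program finds, in polynomial time, a random linear extractor that is $\epsilon$-optimal among linear extractors of all widths. Approximating the optimum over deterministic linear extractors is NP-hard, even within a constant. For cross-entropy, approximating the optimum over *all* extractors on a finite input space to inverse-polynomial accuracy is NP-hard, although approximate invariant risk minimization with bounded predictors is easy there. With $E$ environments, bounded predictors and bounded density ratios, a search of size $(E/\epsilon)^{O(E)}$ per input suffices, and exponential dependence on $E$ is necessary under the Exponential Time Hypothesis. Under the same boundedness assumptions, for either loss and any architecture, we reduce global minimization to single-level training. The reduction uses no Hessian and updates its multipliers from one example per environment.

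## 1 Introduction

Several approaches to domain generalization judge a representation by the predictors that are optimal on top of it. Invariant risk minimization (IRM) asks for these predictors to coincide across environments (Arjovsky et al., 2019). Transfer risk minimization (TRM) asks for each of them to perform well in the other environments (Xu and Jaakkola, 2021). Both criteria place one optimization inside another, and replacing that structure by a convenient penalty can change the solution (Kamath et al., 2021; Rosenfeld et al., 2021).

Xu and Jaakkola differentiate through the inner problem. This produces a gradient-matching term weighted by an inverse Hessian. They note that the term can have large variance on small batches, and they leave its optimization open. Their convergence guarantee assumes convexity in the extractor. Transfer risk is not convex in this sense: $\Phi$ and $-\Phi$ have the same risk, while their midpoint carries no information. It has therefore been unclear whether the criterion can be minimized at all.

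In this paper, we answer that question. We use the per-environment predictors themselves as features, which lets us freeze the heads at the coordinate vectors. Their optimality then amounts to $E^2$ moment equations, which are linear in the distribution of a random extractor. Whether the resulting convex problem is tractable depends on the loss.

* **Squared loss is tractable.** With nonsingular second moments, TRM over random linear extractors is a semidefinite program (Theorem 2). The deterministic linear problem is NP-hard within a constant (Theorem 3).
* **Cross-entropy is not.** It is NP-hard to inverse-polynomial accuracy even when every extractor is allowed and the distributions are given as tables (Theorem 4). Extra capacity and extra data cannot remove this obstacle.
* **The inverse Hessian is unnecessary.** For bounded predictors and overlapping environments, any routine that solves single-level training yields a random extractor with nearly optimal transfer risk (Theorem 5). If the extractor is otherwise unrestricted, one accurate classifier of the pair (environment, label) is enough, at a cost exponential in $E$ (Corollary 1).

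## 2 Background and related works

**Bilevel optimization.** General bilevel programs are NP-hard (Jeroslow, 1985). Standard stochastic methods find stationary points when the inner problem is strongly convex (Ghadimi and Wang, 2018). Some track the inverse Hessian–vector product as an extra iterate (Dagréou et al., 2022), and others avoid it through a penalty (Kwon et al., 2023). Xiao and Chen (2025) obtain global convergence under Polyak–Łojasiewicz-type conditions. Our guarantees are global and need neither such a condition nor a lower bound on the Hessian of the head. In exchange, the extractor is random, and Theorem 5 assumes a single-level solver.

**Computing invariant representations.** Gu et al. (2025) prove that finding a nontrivial invariant subset of variables is NP-hard. Zhang et al. (2026) approach invariant prediction by mixed-integer programming. Theorem 4 differs in placing no combinatorial restriction on the features. Li et al. (2024) use convex relaxations to optimize features for a different downstream-risk criterion.

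**Convexity through randomization.** Freezing the heads extends the fixed scalar classifier of IRMv1 (Arjovsky et al., 2019). It also parallels the use of recommended actions as signals in Bayesian persuasion (Kamenica and Gentzkow, 2011), where public signals to many receivers can be hard to design (Dughmi and Xu, 2017). Mixing best responses to a Lagrangian is standard in constrained learning (Agarwal et al., 2018; Cotter et al., 2019), as is the use of Lyapunov's theorem (Chamon et al., 2023). Our semidefinite program is a lifting in the sense of Shor (1987). Our cross-entropy reduction encodes a correlation-polytope problem of the kind studied by Pitowsky (1991). The landscape statement in Theorem 1 is a bilevel analogue of results for wide networks (Venturi et al., 2019).

## 3 The Complexity of Transfer Risk Minimization

We are given environments $P_1,\dots,P_E$ on pairs $(x,y)$, with $E\ge2$ and square-integrable labels. Write $R_j(g)=\mathbb E_j\,\ell(g(x),y)$. We consider two losses:

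$$\text{squared: }\ \ell(z,y)=(z-y)^2,\qquad\quad \text{cross-entropy: }\ \ell(z,y)=\log(1+e^{-2yz}),\quad y=\pm1 .$$

The factor 2 only rescales the heads. We write $\ell'$ for the derivative in $z$. The environments have *overlap* $\kappa$ if $P_j\le\kappa P_i$ for all $i,j$.

An extractor of width $r$ is a square-integrable map $\Phi:\mathcal X\to\mathbb R^r$. A *random* extractor also depends on a seed with finitely many values. As in dropout, the seed is drawn independently for each example and is not given to the head. Expectations include the seed. We consider extractors for which optimal heads $w_i\in\arg\min_wR_i(w^\top\Phi)$ exist, and we call $w_i^\top\Phi$ their *predictors*.

### 3.1 A convex form of the criterion

The transfer matrix and transfer risk are

$$\mathsf T_{ij}(\Phi)=R_j(w_i^\top\Phi),\qquad \mathcal R(\Phi)=\frac1E\sum_{i}\max_{j\ne i}\mathsf T_{ij}(\Phi).$$

This is the sum-sup criterion of Xu and Jaakkola divided by $E$. Both losses are strictly convex, so under the hypotheses of each theorem below, $\mathsf T$ does not depend on which optimal heads are chosen.

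For an extractor $h=(h_1,\dots,h_E)$, define

$$f(h)=\frac1E\sum_i\max_{j\ne i}R_j(h_i),\qquad G_{ik}(h)=\mathbb E_i\big[h_k\,\ell'(h_i,y)\big].$$

**Proposition 1.** *The vector $h$ of predictors of any extractor satisfies $G(h)=0$. Conversely, if $G(h)=0$, then the coordinate vector $e_i$ is an optimal head on $h$ for $P_i$, and $\mathsf T_{ij}(h)=R_j(h_i)$.*

TRM is therefore the problem

$$\min f(h)\quad\text{subject to}\quad G(h)=0. \tag{1}$$

Both $R_j(h_i)$ and $G(h)$ are linear in the distribution of a random $h$, so (1) is convex in that distribution. On continuous inputs, a sufficiently flexible extractor can supply its own randomness.

**Theorem 1.** *Use either loss, and suppose the input distributions are atomless and mutually absolutely continuous. Every random extractor has the same transfer matrix as some deterministic one, and the set of these matrices is convex. Among all deterministic extractors of any fixed width $r>E$, every sublevel set of $\mathcal R$ is path-connected in $L^2$.*

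All proofs are in Appendix A.

### 3.2 Squared loss

Let $x\in\mathbb R^d$, which may be any fixed dictionary of nonlinear features. A random linear extractor is $\Theta^\top x$ for a random matrix $\Theta$. Put $\Sigma_i=\mathbb E_i\,xx^\top$, $u_i=\mathbb E_i\,xy$ and $\sigma_i=\mathbb E_i\,y^2$.

Write $h_i=\beta_i^\top x$, with moments $m_i=\mathbb E\beta_i$ and $M_{ik}=\mathbb E\beta_i\beta_k^\top$. Stack these into $m\in\mathbb R^{Ed}$ and a block matrix $M$. Problem (1) becomes

$$\begin{aligned}\min_{m,M}\quad&\frac1E\sum_i\max_{j\ne i}\big\{\operatorname{tr}(\Sigma_jM_{ii})-2u_j^\top m_i+\sigma_j\big\}\\ \text{subject to}\quad&\operatorname{tr}(\Sigma_iM_{ik})=u_i^\top m_k\ \text{ for all } i,k,\qquad \begin{pmatrix}1&m^\top\\ m&M\end{pmatrix}\succeq0 .\end{aligned}\tag{2}$$

**Theorem 2.** *Use squared loss and assume every $\Sigma_i\succ0$.*

*(a) The value of (2) is the minimum of $\mathcal R$ over random linear extractors of all widths. In particular, it is at most the transfer risk of every deterministic linear extractor.*

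*(b) Given rational moments, a random linear extractor whose transfer risk is within $\epsilon$ of this value can be computed in time polynomial in the input length and $\log(1/\epsilon)$.*

*(c) Suppose $\sigma_i\le1$ and $\Sigma_j\preceq\kappa\Sigma_i$ for all $i,j$. Run the algorithm on estimates of the second-moment matrices of $(x,y)$ that are correct within factors $1\pm\gamma$ in the semidefinite order, where $\gamma\le\frac12$. Its output is then within $\epsilon+38\kappa\gamma$ of the true optimum.*

For centered Gaussian data, part (c) gives error $2\epsilon$ with probability $0.99$ from $O(\kappa^2(d+\log E)/\epsilon^2)$ examples per environment (Vershynin, 2018, Theorem 4.6.1). The moments can be accumulated one example at a time.

Unless P = NP, the randomness cannot be removed while keeping the extractor linear.

**Theorem 3.** *Use squared loss. For some absolute constant $c>0$, it is NP-hard to estimate within $c$ the minimum of $\mathcal R$ over deterministic linear extractors of unrestricted width. This holds even when $\frac14I\preceq\Sigma_i\preceq I$ and $\sigma_i\le1$.*

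### 3.3 Cross-entropy and comparison with IRM

On a finite input space, every extractor is linear in the one-hot encoding. If each environment gives every input positive mass, Theorem 2 therefore solves squared-loss TRM over all random extractors. The corresponding cross-entropy problem is hard.

**Theorem 4.** *Use cross-entropy. There are absolute constants $\kappa,B$ for which the following problem is NP-hard. The input is a rational number $v$ and rational probability tables for $E$ environments, with $O(E^2)$ inputs and overlap $\kappa$. The task is to distinguish two cases:*

1. *some deterministic extractor with features bounded by $B$ has $\mathcal R\le v$;*
2. *every extractor, deterministic or random and of any width, has $\mathcal R>v+E^{-12}$.*

*Under the Exponential Time Hypothesis, the problem has no $2^{o(E)}$-time algorithm.*

The difference between the losses comes from the noise that an optimal extractor injects. Squared loss sees only its covariance, so any positive semidefinite covariance is available. Cross-entropy can force each predictor to take one of two values, and the equations $G(h)=0$ then prescribe correlations among random signs.

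IRM has one shared predictor, so it has no such correlations to arrange. With bounded predictors, it can be solved on these tables to tolerance $\epsilon$ in time polynomial in their size and $1/\epsilon$ (Corollary 1). Allowing slightly suboptimal heads with bounded outputs does not make TRM easy, by Lemma 1. Thus, although TRM relaxes the constraint imposed by IRM, it is the harder problem in this setting.

## 4 Method

We now consider an arbitrary architecture and either loss. Let $\mathcal H$ be a class of maps $\mathcal X\to[-B,B]^E$ with $B\ge1$, such as a network with $E$ bounded outputs. Assume $|y|\le1$.

### 4.1 Replacing the inverse Hessian–vector product

For probability vectors $\alpha_i$ on $\{j:j\ne i\}$ and a matrix $\Lambda$, the Lagrangian of (1) is

$$\mathcal L(h;\alpha,\Lambda)=\frac1E\sum_i\sum_{j\ne i}\alpha_{ij}R_j(h_i)+\sum_{i,k}\Lambda_{ik}\,\mathbb E_i\big[h_k\,\ell'(h_i,y)\big].$$

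Its two parts are the direct transfer term and the gradient-matching term of Xu and Jaakkola. Here the heads are frozen, and a row of $-E\Lambda$ takes the place of the inverse Hessian–vector product. Since $\mathcal L$ is an expectation of a bounded per-example loss, minimizing it is a single-level training problem.

### 4.2 Algorithm

Fix $\epsilon,\beta\in(0,1)$. Let $A=14\kappa B$ for squared loss and $A=4\kappa e^{2B}$ for cross-entropy. Set

$$V=4B^2,\quad D=\frac{A^2E}{\epsilon},\quad J=\log\frac{4E^2}{\beta},\quad N=\Big\lceil\frac{128V^2D^2J}{\epsilon^2}\Big\rceil,\quad \Delta=V\sqrt{\frac{2J}N},\quad \eta=\frac{\Delta}{V^2}.$$

> **Algorithm 1: TRM with frozen heads**
>
> Initialize $E\times E$ matrices $U=S=0$. For $t=1,\dots,N$:
>
> 1. Set $\alpha_{ij}\propto e^{\eta U_{ij}}$ over $j\ne i$, and $\Lambda_{ik}=D\sinh(\eta S_{ik})\big/\sum_{i',k'}\cosh(\eta S_{i'k'})$.
> 2. Train $h^t\in\mathcal H$ to minimize $\mathcal L(\cdot\,;\alpha,\Lambda)$ within $\epsilon_0$.
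> 3. Draw one fresh example $(x_j,y_j)$ from each $P_j$.
> 4. Add $\ell(h_i^t(x_j),y_j)$ to $U_{ij}$, and add $h_k^t(x_i)\,\ell'(h_i^t(x_i),y_i)$ to $S_{ik}$.
>
> Set $\delta=\max_{i,k}|S_{ik}|/N+\Delta$ and $\pi=\min(1,E\delta)$.
>
> Return the random extractor that uses a uniformly chosen $h^t$ with probability $1-\pi$, and otherwise outputs a uniformly chosen vector $\pm e_k$.

Let $\mathcal R^*$ be the infimum of $\mathcal R$ over extractors of any width whose vector of predictors lies in $\mathcal H$ for every seed.

**Theorem 5.** *In the setting of this section, assume overlap $\kappa$ and that step 2 always achieves accuracy $\epsilon_0$. With probability at least $1-\beta$, the output $\widehat\Phi$ satisfies*
$$\mathcal R(\widehat\Phi)\le\mathcal R^*+\epsilon_0+\epsilon .$$

The left side uses the exactly optimal heads of $\widehat\Phi$, although the algorithm never computes them. For fixed $\kappa$ and $B$, there are $O(E^2\epsilon^{-4}\log(E/\beta))$ rounds. This count excludes the work and data used inside step 2. When $\mathcal H$ is unrestricted, a single trained model can serve in every round.

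**Corollary 1.** *Fix $\kappa$ and $B$, assume overlap $\kappa$ and $|y|\le1$, and let $\mathcal H$ contain all measurable maps into $[-B,B]^E$. Draw $e$ uniformly and $(x,y)\sim P_e$. Suppose the labels are binary and a model $\hat p(e,y\mid x)$ has expected $\ell_1$ error at most $c\,\epsilon^2/E^2$, for a sufficiently small $c=c(\kappa,B)>0$. Count one evaluation of $\hat p$ as one operation. Each of the following holds with probability at least $1-\beta$.*

*(a) In $(E/\epsilon)^{O(E)}\log(2/\beta)$ operations, we obtain a random extractor with transfer risk at most $\mathcal R^*+2\epsilon$.*

*(b) In $\operatorname{poly}(E/\epsilon)\log(2/\beta)$ operations, we obtain a scalar random extractor on which the head $w=1$ is $\epsilon$-optimal in every environment. Its average risk exceeds that of the best exactly invariant predictor bounded by $B$ by at most $2\epsilon$.*

For probability tables, $\hat p$ is known exactly. At inverse-polynomial accuracy, part (a) takes $2^{O(E\log E)}$ operations. This matches Theorem 4 up to the logarithm in the exponent.

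## 5 Conclusion

Transfer risk minimization is convex in the distribution of the per-environment predictors. For squared loss and nonsingular second moments, this gives a polynomial-time algorithm over random linear extractors. For cross-entropy, coupling the predictors is NP-hard even with unlimited capacity. For bounded predictors and overlapping environments, the bilevel problem reduces to single-level training under either loss.

These results concern computing the criterion and make no claim about unseen environments. We have treated scalar outputs, and our hardness results are for the sum-sup criterion. It remains open whether unrestricted cross-entropy TRM is hard at constant accuracy.

## A Proofs

### A.1 Proofs of Proposition 1 and Theorem 1

*Proposition 1.* Let $h_i=w_i^\top\Phi$. Every linear function of $h$ is a linear function of $\Phi$, so $e_i$ is optimal on $h$ for $P_i$. Row $i$ of $G(h)$ is the gradient of $w\mapsto R_i(w^\top h)$ at $e_i$, so it vanishes. The converse follows from convexity in $w$. ∎

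*Theorem 1.* Lyapunov's theorem says that a finite atomless $\mathbb R^q$-valued measure $\nu$ has convex range. Repeated halving then gives nested sets $(X_t)_{t\in[0,1]}$, from $\emptyset$ to $\mathcal X$, with $\nu(X_t)=t\,\nu(\mathcal X)$.

Given finitely many deterministic maps $h^1,\dots,h^n$, let $\nu(X)$ collect the numbers

$$P_i(x\in X),\qquad \mathbb E_j\big[1_X\,\ell(h_i^a,y)\big],\qquad \mathbb E_i\big[1_X\,h_k^a\,\ell'(h_i^a,y)\big].$$

Use $h^a$ on $X_{t_a}\setminus X_{t_{a-1}}$, where $0=t_0\le\dots\le t_n=1$. The resulting deterministic map has the same risks and the same $G$ as the mixture with weights $t_a-t_{a-1}$. Proposition 1 now gives the first two claims.

Next let $\Phi$ have width $r>E$, and let $W$ be the $r\times r$ matrix with rows $w_1^\top,\dots,w_E^\top,0,\dots,0$. Since $W$ is singular, it has a singular value decomposition with both orthogonal factors in $SO(r)$. Hence there is a path $W_t$ from $I$ to $W$ that is invertible for $t<1$. The transfer matrix is constant along $W_t\Phi$, and this path ends at $(h,0)$.

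Do the same for a second extractor, reaching $(h',0)$. Along $h'1_{X_t}+h1_{X_t^c}$, which is continuous in $L^2$, the transfer matrix moves on a line segment. Since $\mathcal R$ is a convex function of that matrix, the whole path stays in any sublevel set containing its endpoints. ∎

### A.2 From approximate to exact heads

Call a head $\zeta$-optimal if its risk is within $\zeta$ of the minimum.

**Lemma 1.** *Suppose that $e_i$ is $\zeta$-optimal on $h$ for $P_i$ and that an optimal head exists.*

*(a) For squared loss, if $\mathbb E_j\,g^2\le\kappa\,\mathbb E_i\,g^2$ for all $g=w^\top h$, then $\sqrt{\mathsf T_{ij}(h)}\le\sqrt{R_j(h_i)}+\sqrt{\kappa\zeta}$.*

*(b) For cross-entropy, under overlap $\kappa$ and $|h_i|\le B$, we have $\mathsf T_{ij}(h)\le R_j(h_i)+\kappa e^{2B}\sqrt{2\zeta}$.*

*Proof.* Let $z=h_i$ and let $z^*$ be the optimal predictor. For (a), the excess risk equals $\mathbb E_i(z-z^*)^2$, and the triangle inequality in $L^2(P_j)$ gives the claim.

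For (b), write $\ell(z,y)=\log2+\psi(z)-yz$ with $\psi=\log\cosh$. Put $t=\tanh z$ and $t^*=\tanh z^*$. Optimality of $z^*$ and $0\le\psi''\le1$ give

$$\zeta\ge\mathbb E_i\big[\psi(z)-\psi(z^*)-t^*(z-z^*)\big]\ge\tfrac12\mathbb E_i(t-t^*)^2 .$$

Let $Z=\ell(z,y)-\ell(z^*,y)=\log\frac{1+yt^*}{1+yt}$. Then $Z\le e^{2B}|t-t^*|$, because $1-|t|\ge e^{-2B}$. Also $\mathbb E_iZ\ge0$. Therefore

$$\mathbb E_j[-Z]\le\kappa\,\mathbb E_iZ_-\le\kappa\,\mathbb E_iZ_+\le\kappa e^{2B}\sqrt{2\zeta}.\qquad∎$$

**Lemma 2.** *Let $h$ have width $r$. Suppose the gradient of $w\mapsto R_i(w^\top h)$ at a coordinate vector $e$ has entries bounded by $\delta\in(0,1/r]$. Let $\tilde h$ equal a uniform signed coordinate vector with probability $\pi=r\delta$, and $h$ otherwise. Then $\tilde h$ has an optimal head for $P_i$, and $e$ is $3\pi$-optimal.*

*Proof.* Let $\psi(z)$ be $z^2$ or $\log\cosh z$, according to the loss. On the added noise, the risk of $w$ is $r^{-1}\sum_k\psi(w_k)$ plus a constant. This is coercive, so an optimal head exists. By convexity, $\psi(z)\ge|z|-1$ and $\psi(1)\le1$,

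$$R_i(w^\top\tilde h)-R_i(e^\top\tilde h)\ge-\delta(\|w\|_1+1)+\pi\Big(\frac{\|w\|_1}r-1-\frac1r\Big)\ge-3\pi .\qquad∎$$

### A.3 Proof of Theorem 2

**(a)** By Proposition 1, every random linear extractor gives a feasible point of (2) with the same value. Conversely, given a feasible point, factor $M-mm^\top=LL^\top$. Take $(\beta_1,\dots,\beta_E)=m+Ls$, where $s$ is a vector of independent uniform signs. This extractor has moments $(m,M)$, so Proposition 1 applies to it.

The diagonal constraints give $\operatorname{tr}(\Sigma_iM_{ii})=u_i^\top m_i\le\sqrt{\sigma_i\operatorname{tr}(\Sigma_iM_{ii})}$. Thus $\operatorname{tr}(\Sigma_iM_{ii})\le\sigma_i$. The feasible set is compact and contains zero, so the minimum $v^*$ is attained.

**(b)** Below, $C$ denotes computable quantities bounded by $2^{\operatorname{poly}(\text{input length})}$. The feasible set lies in a body $\mathcal K=\{M\succeq mm^\top,\ \operatorname{tr}M\le C\}$, which we take large enough to contain a ball of radius $1/4$ about $(0,I)$.

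The ellipsoid method minimizes an efficiently computable convex function over a convex body with a membership test and known inner and outer balls. Its running time is polynomial in the input length and the number of accuracy bits (Grötschel et al., 1988, Section 4.3). A slight move toward the center makes its output a member of the body.

Apply it on $\mathcal K$ to $f+\delta^{-1}\max_{i,k}|G_{ik}|$, with accuracy $\delta\le1$. Since $f\ge0$, the output has $f\le v^*+\delta$ and $|G_{ik}|\le C\delta$. Compute a rational $L$ with

$$\delta I\preceq LL^\top-(M-mm^\top)\preceq3\delta I,$$

and let $h$ be the extractor $m+Ls$. It satisfies

$$f(h)\le v^*+C\delta,\qquad |G_{ik}(h)|\le C\delta,\qquad \mathbb E_i\,hh^\top\succeq\delta\operatorname{tr}(\Sigma_i)I .$$

The inner problem is quadratic, so the excess risk of $e_i$ is at most $C\delta^2/\delta=C\delta$. Since $\Sigma_j\preceq C\Sigma_i$, Lemma 1(a) gives $\mathcal R(h)\le v^*+C\sqrt\delta$. Take $\delta=(\epsilon/C)^2$.

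**(c)** Use hats for estimated quantities. For random linear functions $a,b$ of $(x,y)$, the hypothesis and Cauchy–Schwarz give

$$|\widehat{\mathbb E}_i\,ab-\mathbb E_i\,ab|\le\gamma\|a\|_i\|b\|_i,$$

where $\|\cdot\|_i$ is the $L^2(P_i)$ norm. Fix an extractor, with true and estimated predictors $g,\hat g$ for $P_i$. The two sets of normal equations and $\|y-g\|_i\le1$ imply

$$(1-\gamma)\|\hat g-g\|_i^2\le\widehat{\mathbb E}_i\big[(\hat g-g)(y-g)\big]\le\gamma\|\hat g-g\|_i .$$

Hence $\|\hat g-g\|_j\le2\gamma\sqrt\kappa$. Also $\|y-g\|_j\le2\sqrt\kappa$ and $\|y-\hat g\|_j\le3\sqrt\kappa$. It follows that $|\widehat{\mathsf T}_{ij}-\mathsf T_{ij}|\le10\kappa\gamma+9\kappa\gamma$ for every extractor. Apply this to the output and to the true optimum. ∎

### A.4 Proof of Theorem 3

For some $c_0>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a $c_0$ fraction of the edges monochromatic (Feige et al., 2002). Take such a graph on $n$ vertices.

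**Construction.** The input space is the orthogonal sum of a space with orthonormal basis $e_0,\dots,e_n$ and the space $\mathbb R^{\text{edges}}\otimes\mathbb R^2$. Let $g_i$ be the edge-incidence vector of vertex $i$, and let $\Pi_i$ project onto the plane $g_i\otimes\mathbb R^2$. With $a=1/64$, define

$$p_i=\tfrac43e_0+ae_i,\qquad q_i=a\Big(-5e_i+\tfrac12\sum_{k\sim i}e_k\Big),\qquad v_i=q_i-\tfrac32ae_i,$$

$$F_i=\frac{v_ip_i^\top+p_iv_i^\top}{\|p_i\|^2}-\frac{(v_i^\top p_i)\,p_ip_i^\top}{\|p_i\|^4}.$$

Then $F_ip_i=v_i$, $\|v_i\|\le7a$, and $\|F_i\|\le3\|v_i\|/\|p_i\|\le\frac14$. Environment $i\ge1$ has moments

$$\Sigma_i=\tfrac12(I+\Pi_i)-F_i,\qquad u_i=2e_0-2(I-\Sigma_i)p_i=2e_0-p_i-2v_i,\qquad\sigma_i=5 .$$

The matrix $\Sigma_i$ is the identity on its plane and has eigenvalues in $[\frac14,\frac34]$ on the complement. Moreover $\|u_i\|\le1$ and $\Sigma_ip_i-u_i=q_i$.

Environment 0 has $\Sigma_0=I$, $u_0=e_0$ and $\sigma_0=31$. All these moments are rational and are realized by Gaussian distributions. Dividing $y$ by 6 at the end gives $\sigma_i\le1$ and divides all risks by 36.

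**The objective.** Let $\beta_i^\top x$ be the predictors of a deterministic linear extractor. Proposition 1 says that

$$\beta_k^\top(\Sigma_i\beta_i-u_i)=0\quad\text{for all }i,k. \tag{3}$$

Taking $k=i$ gives $\|\beta_i\|\le4$. So every predictor has risk at most 29 in each environment $j\ge1$, while $R_0(\beta)=30+\|\beta-e_0\|^2$. Environment 0 is therefore the worst for every head $i\ge1$.

Subtracting the case $k=i$ of (3) from $\|\beta_i-e_0\|^2$ gives

$$\|\beta_i-e_0\|^2=\nu+(\beta_i-p_i)^\top(I-\Sigma_i)(\beta_i-p_i),$$

where $\nu=1-p_i^\top(I-\Sigma_i)p_i$ does not depend on $i$. Write $\beta_i=p_i+a\,g_i\otimes s_i+\xi_i$ with $s_i\in\mathbb R^2$ and $\Pi_i\xi_i=0$. Then

$$\mathcal R=30+\nu+\frac1n\sum_{i\ge1}\xi_i^\top(I-\Sigma_i)\xi_i+O(1/n), \tag{4}$$

and each summand is at least $\|\xi_i\|^2/4$. For $i,k\ge1$, the left side of (3) equals

$$a^2\Big[(g_i^\top g_k)(s_i^\top s_k)-5\cdot1_{k=i}+\tfrac12\cdot1_{k\sim i}\Big]+O(\|\xi_i\|+\|\xi_k\|). \tag{5}$$

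**Colorable graphs.** Represent the colors by three unit vectors at mutual angle $2\pi/3$. Let $s_i$ be the color of $i$, and set $\xi_i=0$. Then (5) vanishes. The extractor $(\beta_i^\top x)_{i\ge1}$ thus has exactly these predictors in environments $i\ge1$, and $\mathcal R=30+\nu+O(1/n)$.

**Graphs far from colorable.** For any deterministic linear extractor, (5) gives $\|s_i\|^2=1+O(\|\xi_i\|)$. On each edge it gives $s_i^\top s_k=-\frac12+O(\|\xi_i\|+\|\xi_k\|)$. When these errors are below a small constant, the angle between $s_i$ and $s_k$ is $2\pi/3+O(\|\xi_i\|+\|\xi_k\|)$.

Color the plane by three equal sectors, rotated uniformly at random. An edge is monochromatic with probability $O(\|\xi_i\|+\|\xi_k\|)$; this bound is trivial when the errors are large. By regularity, $n^{-1}\sum_i\|\xi_i\|=\Omega(c_0)$. Equation (4) now gives $\mathcal R\ge30+\nu+\Omega(c_0^2)-O(1/n)$, a constant gap for large $n$. ∎

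### A.5 Proof of Theorem 4

**Step 1: a problem about signs.** Given a graph $\Gamma$, form a graph $\Gamma'$ whose vertices are an apex $o$ and the pairs $(u,c)$, with $u\in\Gamma$ and $c\in\mathbb Z_3$. Join $o$ to every pair. Join $(u,c)$ to $(u,c')$ for $c\ne c'$, and join $(u,c)$ to $(u',c)$ when $uu'$ is an edge of $\Gamma$. Let $n$ be the number of vertices of $\Gamma'$, which we may assume is large.

Suppose $\chi$ is a proper 3-coloring of $\Gamma$. Draw $r\in\mathbb Z_3$ uniformly and set $s_o=1$. Set $s_{(u,c)}=1$ if $c=\chi(u)+r$, and $-1$ otherwise. Then $\mathbb E s_is_k=-\frac13$ on every edge of $\Gamma'$.

Conversely, suppose some random signs satisfy

$$|\mathbb Es_is_k+\tfrac13|\le n^{-2}\quad\text{on every edge of }\Gamma'. \tag{6}$$

Call a pair $i$ selected if $s_i=s_o$. Each pair is selected with probability at least $\frac13-\frac1{2n^2}$. Two adjacent pairs are both selected with probability at most $\frac3{4n^2}$. By inclusion–exclusion, a given vertex of $\Gamma$ has no selected color with probability at most $4/n^2$. The probability of any failure is at most $\frac4{3n}+\frac38<1$, so $\Gamma$ is 3-colorable.

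**Step 2: five local types.** We use two identical *target* environments $P_0$ and one *source* $P_i$ for each vertex of $\Gamma'$, so $E=n+2$. Each input $x$ has a weight $\omega_x$, and

$$P_0(x)=\omega_x/\Omega,\qquad P_i(x)=\gamma_i(x)\,\omega_x/\Omega_i,$$

where $\Omega,\Omega_i$ are normalizers. The conditional label means are $m_0(x)$ and $m_i(x)$. With $\psi=\log\cosh$, define

$$\rho_{i,x}(z)=\gamma_i(x)\big(\tanh z-m_i(x)\big),\qquad L_{i,x}(z)=\psi(z)-m_0(x)z-z\,\rho_{i,x}(z).$$

Dropping indices and writing $t=\tanh z$,

$$L'=t-m_0-\rho-\gamma z(1-t^2),\qquad L''=(1-t^2)(1-2\gamma+2\gamma zt).$$

Each pair $(i,x)$ has one of the following types. The small rational constants $\tau>0$ and $0<\gamma_0\le\frac15$ are fixed in Step 5.

| Type | $m_0$ | $\gamma$ | $m_i$ | Minimizers of $L$ |
|---|---|---|---|---|
| idle | $0$ | $\gamma_0$ | $0$ | $0$ |
| free | $0$ | $3/4$ | $0$ | $\pm a$ |
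| pinned | $0$ | $1/4$ | $-1/2$ | $a'>0$ |
| $+$ | $\mu$ | $\gamma_+=2/5$ | $m_+$ | $z_+=\frac12+\tau$ |
| $-$ | $\mu$ | $\gamma_-=1/5$ | $m_-$ | $z_-=\frac12-\tau$ |

For the last two types, put $t_\pm=\tanh z_\pm$ and $b_\pm=t_\pm-\gamma_\pm z_\pm(1-t_\pm^2)$, and set

$$\mu=\frac{b_++b_-}2,\qquad\varrho=\frac{b_--b_+}2,\qquad m_\pm=t_\pm\pm\frac{\varrho}{\gamma_\pm}.$$

Then $\rho(z_\pm)=\mp\varrho$ and $L'(z_\pm)=0$. At $\tau=0$ we have $\mu\approx0.34$, $\varrho\approx0.04$, $m_+\approx0.56$ and $m_-\approx0.27$. For small $\tau$, all label means therefore lie in $(-1,1)$, with $\varrho>0$ and $0<\mu<\tanh\frac12$.

We check the last column. Except for the free type, $L''>0$, so a critical point is the unique minimizer. For the pinned type, $L'(0)=-\frac18$ and $L'(\infty)=\frac58$. For the free type, $L$ is even and $L'(\infty)=\frac14$, and on $(0,\infty)$ the sign of $L''$ changes once, from negative to positive. This gives exactly two minimizers, both nondegenerate.

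In all five cases $L$ grows linearly at infinity. Hence, for a constant $c>0$,

$$L(z)-\min L\ge c\min(d,d^2),\qquad d=\operatorname{dist}(z,\arg\min L). \tag{7}$$

Let $c_1=a\rho(a)>0$ for the free type and $c_2=a'\rho(a')>0$ for the pinned type.

**Step 3: the inputs.** Put $W=n/(\tau\varrho)$. At each input, sources not mentioned are idle.

* One *main* input has weight $1/c_1$, and all sources are free.
* Each edge $\{i,k\}$ of $\Gamma'$ has an input of weight $1/(3c_2)$, where $i$ and $k$ are pinned.
* Each non-edge $\{i,k\}$ has an input of weight $1/c_1$, where $i$ and $k$ are free.
* Each vertex $i$ has an input of weight $2\deg(i)/(3c_1)$, where $i$ is free.
* At most $2n$ *signal* inputs share weight $W$ equally. The sources have types $\pm$ there, given by $n$ distinct nonconstant columns of a Sylvester–Hadamard matrix. These sign patterns are balanced and pairwise orthogonal.
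* One further input has weight $W/\gamma_0$, and all sources are idle.

There are $O(n^2)$ inputs, each weight is bounded below by a constant, and $\Omega=O(n^2)$. The overlap is bounded by a constant.

Finally, split each input into three identical copies. An extractor on the copies is a random extractor on the original inputs, and we analyze it as such. Conversely, a deterministic extractor on the copies can use the copy index as the variable $r$ of Step 1.

**Step 4: a lower bound.** For a source $i$, the equation $G_{ik}(h)=0$ reads

$$\sum_x\omega_x\,\mathbb E\big[h_k(x)\,\rho_{i,x}(h_i(x))\big]=0. \tag{8}$$

The case $k=i$ implies

$$\Omega\big(R_0(h_i)-\log2\big)=\sum_x\omega_x\,\mathbb E\,L_{i,x}(h_i(x))\ \ge\ \sum_x\omega_x\min L_{i,x}. \tag{9}$$

For the two target heads, $R_0$ is at least the Bayes risk of $P_0$. Let $v_0\le\log2$ be the average of these $E$ lower bounds on $R_0$. Every head is tested on a copy of $P_0$, so $\mathcal R\ge v_0$.

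Now suppose each source coordinate $h_i(x)$ always minimizes $L_{i,x}$, and write $h_i=as_i$ at the main input. For sources $i,k$, the contributions to (8) are as follows.

* The signal inputs contribute $-W\tau\varrho\cdot1_{k=i}=-n\cdot1_{k=i}$.
* For $k=i$, the other inputs contribute $1+\frac13\deg(i)+(n-1-\deg(i))+\frac23\deg(i)=n$.
* For an edge, the other inputs contribute $\mathbb Es_is_k+\frac13$.
* For a non-edge, they contribute $\mathbb Es_is_k$ plus the correlation of the two signs at that non-edge's input.

**Step 5: colorable graphs attain the bound.** Use the signs of Step 1 at the main input, the signs $(s_i,-s_k)$ at each non-edge input, and any minimizer elsewhere. Then (8) holds for all pairs of sources.

Let both target coordinates be the Bayes predictor $h_0=\operatorname{artanh}m_0$. Its conditional residual on $P_0$ is zero, so the target rows of $G$ vanish. It is constant on the signal inputs and zero elsewhere, so balance gives (8) for $k=0$. Thus $G(h)=0$, and $h$ is bounded by a constant.

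It remains to make $P_0$ the worst environment for every head. For a source $j$,

$$\Omega_j\big(\log2-R_j(h_i)\big)=\sum_x\omega_x\gamma_j(x)\,\mathbb E\big[m_j(x)h_i(x)-\psi(h_i(x))\big]. \tag{10}$$

As $\tau\to0$, the signal inputs contribute, per unit weight, an amount tending to $\frac3{10}(z\tanh\frac12-\psi(z))$. Here $z=\frac12$ for a source head, and $z=\operatorname{artanh}\mu\in(0,\frac12)$ for a target head. Both limits are positive. So for small $\tau$ the signal inputs contribute at least $gW$, with an absolute constant $g>0$.

The other inputs where a given source is not idle have total weight at most $n/\min(c_1,c_2)=O(\tau W)$. Fix $\tau$ small enough that this weight is at most $W$ and that (10) is at least $gW/2$. This choice does not depend on $\gamma_0$.

Since $\Omega\ge W/\gamma_0$, we have $\Omega_j\le\gamma_0\Omega+2W\le3\gamma_0\Omega$. Choosing $\gamma_0\le g/6$ gives

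$$\log2-R_j(h_i)\ge W/\Omega\ge\log2-R_0(h_i),$$

where the last inequality holds because $m_0=0$ off the signal inputs. Hence $\mathcal R(h)=v_0$.

**Step 6: rational tables and the gap.** The constants above are efficiently computable. Replace all probabilities by rationals within factors $1\pm\theta$, where $\theta=n^{-30}$. The loss is nonnegative, so every risk changes by a factor within $1\pm\theta$.

If $\Gamma$ is colorable, each head in Step 5 remains $O(\theta)$-optimal. Optimal heads exist because both labels have positive probability at every input. Lemma 1(b) gives $\mathcal R(h)\le v_0+O(n^{-15})$.

Conversely, suppose some extractor has $\mathcal R\le v_0+3n^{-12}$ on the rational instance, and let $h$ be its vector of predictors. Each predictor has target risk at most $E$. Since $\log2+\psi(z)-mz\ge(1-|m|)|z|$, overlap gives $\mathbb E_j|h_i|=O(n)$ for all $i,j$. So on the unrounded instance, (8) and the equality in (9) hold with error $O(n^3\theta)$. Summing (9) over the sources yields

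$$\sum_{i,x}\omega_x\,\mathbb E\big[L_{i,x}(h_i(x))-\min L_{i,x}\big]=O(E\,\Omega\,n^{-12})=O(n^{-9}).$$

By (7), the expected distance from each $h_i(x)$ to its nearest minimizer is $O(n^{-9/2})$. Move it to that minimizer. The functions $\rho_{i,x}$ are bounded and Lipschitz, and the minimizers are bounded. The left side of (8) therefore changes by $O(\Omega n^{-9/2})=O(n^{-5/2})$.

By Step 4, the resulting signs at the main input satisfy (6). Hence $\Gamma$ is 3-colorable.

Any rational $v\in[v_0+n^{-12},\,v_0+2n^{-12}]$ completes the reduction. Finally, $E=3|\Gamma|+3$, where $|\Gamma|$ is the number of vertices. The Exponential Time Hypothesis excludes a $2^{o(|\Gamma|)}$-time algorithm for 3-coloring (Impagliazzo et al., 2001). ∎

### A.6 Proofs of Theorem 5 and Corollary 1

*Theorem 5.* All increments of $U$ and $S$ lie in $[-V,V]$. Each $\alpha_i$ follows exponential weights on $E-1$ experts. The matrix $\Lambda/D$ follows exponential weights on the $2E^2$ experts $\pm S_{ik}$. With $q$ experts and this range, the regret is at most $\eta^{-1}\log q+\eta NV^2/2$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). In each case this is at most $N\Delta$.

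Apply the Azuma–Hoeffding inequality to the off-diagonal entries of $U$, the entries of $S$, and the two played payoff sequences, one for $\alpha/E$ and one for $\Lambda/D$. There are at most $2E^2$ sequences. With probability at least $1-4E^2e^{-J}=1-\beta$, every time average is within $\Delta$ of the average of its conditional means.

Let $\bar h$ be the uniform mixture of the $h^t$. On this event, $\max_{i,k}|G_{ik}(\bar h)|\le\delta$ and

$$f(\bar h)+D\delta\le\frac1N\sum_t\mathcal L(h^t;\alpha^t,\Lambda^t)+3(1+D)\Delta .$$

The predictors $h^*$ of any competing extractor satisfy $G(h^*)=0$, so $\mathcal L(h^*;\alpha,\Lambda)\le f(h^*)$. Since $\mathcal L$ is linear in the mixture, some member of $\mathcal H$ does at least as well. Our parameters give $D\ge1$ and $\Delta\le\epsilon/(8D)$. Therefore

$$f(\bar h)+D\delta\le\mathcal R^*+\epsilon_0+\tfrac34\epsilon . \tag{11}$$

Suppose $E\delta\le1$. By Lemma 2, each $e_i$ is $3\pi$-optimal on $\widehat\Phi$. The added noise raises its risk in any environment by at most $4\pi$. Lemma 1 and the choice of $A$ give

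$$\mathcal R(\widehat\Phi)\le f(\bar h)+A\sqrt{E\delta}.$$

If $E\delta>1$, the output is pure noise and its optimal heads are zero. Then $\mathcal R(\widehat\Phi)\le1$, so the same bound holds. Finally,

$$A\sqrt{E\delta}\le D\delta+\frac{A^2E}{4D}=D\delta+\frac\epsilon4,$$

and (11) completes the proof. ∎

*Corollary 1.* Under the uniform mixture of environments, $\mathcal L(h)=\mathbb E\,\lambda(h(x),e,y)$, where

$$\lambda(z,e,y)=\sum_{i\ne e}\alpha_{ie}\,\ell(z_i,y)+E\sum_k\Lambda_{ek}\,z_k\,\ell'(z_e,y).$$

For fixed $\kappa$ and $B$, the magnitude of $\lambda$ and its Lipschitz constant in $\|z\|_\infty$ are $O(ED)=O(E^2/\epsilon)$.

Define $h^t(x)$ by minimizing $\sum_{e,y}\hat p(e,y\mid x)\lambda(z,e,y)$ over a grid in $[-B,B]^E$ of spacing $c\,\epsilon^2/E^2$. The grid and the error of $\hat p$ each cost $O(c\,\epsilon)$, so $\epsilon_0\le\epsilon$ for small $c$. The map $h^t$ is stored through $(\alpha^t,\Lambda^t)$, and each evaluation takes $(E/\epsilon)^{O(E)}$ operations. Theorem 5 gives (a).

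For (b), run the same procedure with one output, the objective $f(h)=E^{-1}\sum_iR_i(h)$, and the $E$ constraints $\mathbb E_i[h\,\ell'(h,y)]=0$. Every exactly invariant predictor satisfies these constraints, and the grid is now one-dimensional. The derivation of (11) gives

$$f(\bar h)+D\delta\le f^*+2\epsilon,$$

where $f^*$ is the best invariant risk. The zero predictor is invariant, so $f^*\le1$ and $\delta\le3/D\le\epsilon/3$. Apply Lemma 2 with $r=1$. The head $w=1$ is then $\epsilon$-optimal in every environment, and the added noise costs at most $4\delta\le D\delta$. ∎
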